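\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\Id{\mathbb I}
\def\I{\mathsf I}
\def\N{\mathbf N}
\def\G{\mathcal G}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sparse Bayesian learning over all Gaussian designs]{The worst-case error of sparse Bayesian learning over all Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse Bayesian learning (SBL) with $n$ observations, noise level $\sigma$, and $p$ Gaussian regressors whose covariance matrix is arbitrary. For sparse signals and large $p/n$, we prove that the worst-case squared prediction error of SBL is of exact order $\sigma^2\log(p/n)/\log\log(p/n)$. The upper bound requires no eigenvalue or incoherence condition, and it does not grow with the signal. It follows that for strong signals, SBL with a high enough threshold recovers the signs of the coefficients and attains the oracle rate $\sigma^2s/n$, where $s$ is the number of non-zero coefficients. This includes designs on which the error of lasso is as large as the signal. We also show that the guarantees of \cite{yee15} for orthogonal designs, which use a much lower threshold, fail for some designs with bounded condition number.
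\end{abstract}

\section{Introduction}
The fast error rates of lasso (\cite{tib96}) rest on conditions that limit the correlation between regressors (\cite{bickel09}). When these conditions fail, lasso can perform badly even with Gaussian regressors (\cite{kelner21}). Sparse Bayesian learning (SBL, \cite{tipping01}) gives each coefficient its own prior variance and chooses these variances by maximizing the marginal likelihood. It needs no regularization parameter, and it is believed to cope well with correlation (\cite{wipf11}). Without noise it recovers the sparsest solution under very weak conditions (\cite{wipfrao04}).

The noisy problem was taken up by \cite{yee15}. For orthogonal designs they showed that SBL discards an irrelevant regressor with probability about $0.68$, and that thresholding the estimated variances gives a squared error of order $\sigma^2s\log(p)/n$. In their simulations, with $p>n$ and correlated Gaussian regressors, SBL did better than lasso for strong signals and worse for weak ones. They asked to which designs their theorems extend. Other analyses of noisy SBL also concern special settings. \cite{aravkin14} treat orthogonal designs and large-sample limits, and \cite{khanna17} use many response vectors. The closest recent work is \cite{xiao26}, which characterizes stationary points for designs with i.i.d.\ Gaussian entries and $p$ proportional to $n$. It relies on regularity assumptions, one of which is that the estimated variances stay bounded. We know of no earlier bound on the prediction error of SBL that holds for every covariance matrix.

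We give such a bound and show that it is sharp. Let the rows of the design be $\N(0,\Sigma)$, and let $L$ be $\log(p/n)$, truncated from below by a constant. For every $\Sigma$, singular or not, the squared prediction error of SBL for a sparse signal is $O(\sigma^2L/\log L)$. For large $p/n$, some $\Sigma$ attains this order. In particular the error is $O(\sigma^2)$ when $p=O(n)$, with no peak at $p=n$. For strong signals, a thresholded version then recovers the support and attains the oracle rate. For weak signals we answer the question of \cite{yee15} negatively in the worst case. There are designs of bounded condition number on which, with probability tending to one, SBL gives an irrelevant regressor a variance of order $\sigma^2$.

The main difficulty is that SBL is both non-convex and under-regularized. The theory of concave penalties in \cite{zhang12} requires the estimator to vanish on pure noise, which SBL does not. Exact analyses based on the inequality of \cite{gordon88} require convexity (\cite{thramp15}). Its one-sided use, as in \cite{koehler21}, requires candidate sets of small Gaussian width, whereas here the candidates may contain near-null vectors of the design. We apply Gordon's inequality to a small independent component of the design instead. This shows that a cone which contains a near-null vector also contains a good fit of the noise of moderate norm. We combine this with the expansion of a Gaussian posterior over subset regressions, an idea that goes back to \cite{leamer76} and is now familiar from determinantal sampling (\cite{derezinski21}).

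Section \ref{sec:main} defines the estimators and states the results. Section \ref{sec:conclusion} discusses their limits and some open problems. The proofs are collected in Section \ref{sec:proofs}.

\section{Sparse Bayesian learning with correlated regressors}\label{sec:main}
We observe $X\in\rset^{n\times p}$, with columns $x_1,\dots,x_p$, and
\[y=X\beta_\star+\epsilon .\]
The noise variance $\sigma^2$ is fixed throughout. For $\gamma\in\Theta=[0,\infty)^p$, SBL uses the prior $\N(0,\Gamma)$ with $\Gamma=\mathrm{diag}(\gamma)$. Up to a constant, the marginal log-likelihood is
\[\ell(\gamma)=-\tfrac12\log\det C_\gamma-\tfrac12y'C_\gamma^{-1}y,\qquad C_\gamma=\sigma^2\Id_n+X\Gamma X',\]
and the posterior mean and covariance are
\[\beta_\gamma=\Gamma X'C_\gamma^{-1}y,\qquad V_\gamma=\Gamma-\Gamma X'C_\gamma^{-1}X\Gamma .\]
If no column of $X$ is zero, $\ell$ has a maximizer $\hat\gamma$ on $\Theta$ (\cite{yee15}). The SBL estimator is $\hat\beta=\beta_{\hat\gamma}$. The thresholded estimator of \cite{yee15} is
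\begin{equation}\label{eq:thr}
\tilde\beta=\beta_{\tilde\gamma},\qquad \tilde\gamma_j=\hat\gamma_j\,\mathbf 1\{\hat\gamma_j\|x_j\|^2>\sigma^2z_\star\}.
\end{equation}
Their theorem takes $z_\star$ of order $\log p$. Our statements hold for every choice of maximizer.

\begin{assumption}\label{H1}
The noise $\epsilon$ is $\N(0,\sigma^2\Id_n)$ and independent of $X$.
\end{assumption}

\begin{assumption}\label{H2}
The rows of $X$ are independent $\N(0,\Sigma)$ vectors, where $\Sigma$ is positive semidefinite with positive diagonal.
\end{assumption}

Write $\|h\|_\Sigma^2=h'\Sigma h$, so that $\|\beta-\beta_\star\|^2_\Sigma$ is the excess squared error of $\beta$ on a new observation. Let $\I$ be the support of $\beta_\star$, let $s=|\I|$, and put
\[L=\max\Big\{e,\log\frac pn\Big\},\qquad \Lambda=\frac{L}{\log L},\qquad
D_\star=\sum_{j\in\I}\log\Big(e+\frac{n\Sigma_{jj}\beta_{\star,j}^2}{\sigma^2}\Big).\]
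Our measure of sparsity is $D_\star$. It is at least $s$, and it is $O(s\log n)$ when the ratios $\Sigma_{jj}\beta_{\star,j}^2/\sigma^2$ are polynomial in $n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{The prediction error of SBL}

\begin{theorem}\label{thm:upper}
Assume H\ref{H1}--\ref{H2}, $L\le n^{1/3}$ and $D_\star\le n/L$. There is an absolute constant $M_1$ such that, with probability at least $1-Ce^{-cn/L^2}$, every $\gamma\in\Theta$ with
\begin{equation}\label{eq:near}
\ell(\gamma)\ge\max_\Theta\ell-n/L
\end{equation}
satisfies
\[\|\beta_\gamma-\beta_\star\|_\Sigma^2+\|\Sigma^{1/2}V_\gamma\Sigma^{1/2}\|\le M_1\sigma^2\frac{L}{\log L}.\]
\end{theorem}
\begin{proof}See Section \ref{proof:upper}.\end{proof}

The proof uses only that $\epsilon$ is independent of $X$ and that $\|\epsilon\|^2\le2n\sigma^2$. It therefore covers non-Gaussian noise, and a value of $\sigma$ that overestimates the noise level. The next result shows that the factor $L/\log L$ is the true cost of an arbitrary covariance.

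\begin{theorem}\label{thm:lower}
Suppose that $p\ge Cn$ and $L\le n^{1/3}$. There is a $p\times p$ correlation matrix $\Sigma$ with the following property. Under H\ref{H1}--\ref{H2}, for each $\beta_\star$ with $D_\star\le n/L$, with probability at least $1-Ce^{-cn/L}$, every $\gamma$ satisfying \eqref{eq:near} has
\[\|\beta_\gamma-\beta_\star\|_\Sigma^2\ge c\,\sigma^2\frac{L}{\log L}.\]
\end{theorem}
\begin{proof}See Section \ref{proof:lower}.\end{proof}

\subsection{The thresholded estimator for strong signals}
For invertible $\Sigma$, let $v_\Sigma=\max_j\Sigma_{jj}(\Sigma^{-1})_{jj}$ be the largest variance inflation factor.

\begin{corollary}\label{coro}
There is an absolute constant $M_2$ such that the following holds. In the setting of Theorem \ref{thm:upper}, suppose that $\Sigma$ is invertible and that
\[z_\star\ge M_2v_\Sigma n\Lambda,\qquad \min_{j\in\I}\Sigma_{jj}\beta_{\star,j}^2\ge M_2\sigma^2z_\star/n.\]
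Then for every $t>0$, with probability at least $1-Ce^{-cn/L^2}-e^{-t}$,
\[\sign(\tilde\beta)=\sign(\beta_\star)\qquad\text{and}\qquad\|\tilde\beta-\beta_\star\|_\Sigma^2\le C\sigma^2\frac{s+t}{n}.\]
\end{corollary}
\begin{proof}See Section \ref{proof:coro}.\end{proof}

\begin{remark}
Lasso has no such guarantee, as a standard type of example shows (compare \cite{kelner21}). Take $n$ large, $p\ge4n+2$ with $L\le n^{1/3}$, and $\delta=1/(16\sqrt n)$. Let $\Sigma$ be the identity except for $\Sigma_{12}=\Sigma_{21}=\sqrt{1-\delta^2}$. Let $\beta_\star=(\tau/\delta)(-\sqrt{1-\delta^2},1,0,\dots,0)'$ with $\tau\ge\sigma$, so that $\|\beta_\star\|_\Sigma=\tau$.

With high probability, $\|y\|\le2\tau\sqrt n$ and the last $4n$ columns of $X$ form a matrix whose singular values all exceed $\sqrt n/2$. Then $y$ is fitted exactly by a vector of $\ell_1$ norm at most $8\tau\sqrt n$. No lasso solution $b$ has a larger $\ell_1$ norm, so at every penalty level
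\[\|b-\beta_\star\|_\Sigma^2\ge(\tau-\delta b_2)^2\ge\tau^2/4 .\]
In contrast, for $C\sqrt\Lambda\le\tau/\sigma\le e^{cn/L}$, the squared error of $\hat\beta$ is $O(\sigma^2\Lambda)$. That of $\tilde\beta$, with $z_\star=M_2v_\Sigma n\Lambda$, is $O(\sigma^2/n)$.
\end{remark}

\subsection{Well-conditioned designs and weak signals}
When $p\asymp n$ and $\Sigma$ is well conditioned, Corollary \ref{coro} takes $z_\star$ of order $n$, whereas order $\log p$ suffices for orthogonal designs. The larger order is necessary.

\begin{theorem}\label{thm:fail}
There are absolute constants $N,m_0\in\mathbb N$ and $\eta>0$ such that the following holds. For all integers $m\ge m_0$ and $q\ge1$, with $p=q(Nm+1)$, there is a $p\times p$ correlation matrix $\Sigma$ of condition number at most $C$ with these properties. Assume H\ref{H1} and $\beta_\star=0$, and let $X$ be any fixed matrix with
\begin{equation}\label{eq:gram}
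(1-\eta)\Sigma\preceq X'X/n\preceq(1+\eta)\Sigma .
\end{equation}
\begin{enumerate}
\item With probability at least $1-Ce^{-cp}$, more than $q/2$ indices $j$ satisfy $\hat\gamma_j\|x_j\|^2>\sigma^2m/2$.
\item If $1\le z_\star\le m/2$, then $\|\tilde\beta-\beta_\star\|_\Sigma^2\ge c\sigma^2q/n$ with probability at least $1-Ce^{-cq}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{proof:fail}.\end{proof}

Under H\ref{H2}, condition \eqref{eq:gram} holds with probability at least $1-2e^{-cn}$ once $n\ge Cp$, so the theorem covers Gaussian designs too. Take $n\asymp p$. With $q=1$, the proof exhibits a fixed irrelevant regressor that is discarded with exponentially small probability, in place of $0.68$. Any threshold that removes it has $z_\star\ge cn$. With $m$ and $z_\star$ of order $\log p$, the squared error of $\tilde\beta$ is at least $c\sigma^2/\log p$. For a fixed design, a sparse signal can be placed on additional orthogonal columns without affecting either conclusion, because $\ell$ then splits into two separate terms. So the rate $\sigma^2s\log(p)/n$ does not extend to all well-conditioned designs.

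\subsection{A guarantee for computed solutions}
Algorithms such as EM need not reach the level \eqref{eq:near}. A weaker bound holds under a condition on $\gamma$ that can be checked from the data. It also allows a larger class of signals.

\begin{proposition}\label{prop:cert}
Assume H\ref{H1}--\ref{H2}, $L\le n$ and $D_\star\le n/3$. With probability at least $1-Ce^{-cn}$, the set of $\gamma$ with $-2\ell(\gamma)\le n\log\sigma^2+3n$ contains $\hat\gamma$, and every $\gamma$ in this set satisfies
\[\|\beta_\gamma-\beta_\star\|^2_\Sigma\le\sigma^2e^{C\sqrt L}.\]
\end{proposition}
\begin{proof}See Section \ref{proof:cert}.\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Gaussian regressors, the error of SBL is governed by the noise level, whatever the correlations, and its worst-case order is $\sigma^2L/\log L$. This makes SBL effective for strong signals on designs where lasso fails. SBL can also concentrate noise on a single irrelevant regressor of a well-conditioned design, and this hides weak signals. Both effects agree with the simulations of \cite{yee15}. Theorems \ref{thm:lower} and \ref{thm:fail} are worst-case statements, and they do not exclude better behavior for particular covariance matrices.

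Three limitations remain. We have kept $\sigma^2$ fixed, and we do not know the worst-case error when it is estimated jointly with $\gamma$. Our proofs use Gaussian rows in an essential way. Finally, we do not show that an efficient algorithm reaches the likelihood level of Theorem \ref{thm:upper} or of Proposition \ref{prop:cert}.

\section{Proofs}\label{sec:proofs}
By rescaling we take $\sigma=1$. In view of the constant $C$ in the probability bounds, we may assume that $n$ exceeds any given absolute constant.

\subsection{The penalized form of SBL}
Put $K_\gamma=X\Gamma X'$ and
\[D(\gamma)=\log\det(\Id_n+K_\gamma),\quad d(\gamma)=\Tr\big[K_\gamma(\Id_n+K_\gamma)^{-1}\big],\quad |h|_\gamma^2=\sum_j\frac{h_j^2}{\gamma_j},\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. Note that $0\le d(\gamma)\le D(\gamma)$. Following \cite{wipfnag08}, define
\[\pen(h)=\min_{\gamma\in\Theta}\big\{|h|^2_\gamma+D(\gamma)\big\},\qquad F_y(h)=\|y-Xh\|^2+\pen(h).\]
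The minimum is attained, because the objective is lower semicontinuous and $D(\gamma)\ge\log(1+\gamma_j\|x_j\|^2)$. We write $D_X$ and $\pen_X$ when the design matters. Completing the square gives
\begin{equation}\label{eq:square}
\|y-X\beta\|^2+|\beta|_\gamma^2+D(\gamma)=-2\ell(\gamma)+\|X(\beta-\beta_\gamma)\|^2+|\beta-\beta_\gamma|^2_\gamma .
\end{equation}
Hence $\min F_y=-2\max\ell$, and $\hat\beta$ minimizes $F_y$. If $\hat\gamma_j>0$, stationarity reads $(x_j'C_{\hat\gamma}^{-1}y)^2=x_j'C_{\hat\gamma}^{-1}x_j$. Multiplying by $\hat\gamma_j^2$ gives
\begin{equation}\label{eq:stat}
\hat\gamma_j=\hat\beta_j^2+(V_{\hat\gamma})_{jj},
\end{equation}
which also holds when $\hat\gamma_j=0$.

Clearly $\pen(th)\le\pen(h)$ for $|t|\le1$. The penalty is subadditive, since $D(\gamma+\bar\gamma)\le D(\gamma)+D(\bar\gamma)$ and $|h+\bar h|^2_{\gamma+\bar\gamma}\le|h|_\gamma^2+|\bar h|^2_{\bar\gamma}$. The choice $\gamma_j=h_j^2$ gives
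\begin{equation}\label{eq:penup}
\pen(h)\le\sum_{j:\,h_j\ne0}\big[1+\log(1+\|x_j\|^2h_j^2)\big].
\end{equation}
Under H\ref{H1}--\ref{H2} with $s\le n$, chi-square tail bounds for $\|\epsilon\|^2$ and for $\|x_j\|^2$, $j\in\I$, now show that with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:basic}
\|\epsilon\|^2\le2n\qquad\text{and}\qquad\pen(\beta_\star)\le3D_\star .
\end{equation}

The next lemma reduces Theorems \ref{thm:upper} and \ref{thm:lower} to statements about the near-optimal fits of pure noise,
\[\mathcal M=\{h\in\rset^p:\ F_\epsilon(h)\le\min F_\epsilon+9n/L\}.\]

\begin{lemma}\label{lem:reduce}
Suppose that \eqref{eq:basic} holds, $D_\star\le n/L$ and $L\le n$. If $\gamma$ satisfies \eqref{eq:near} and $\|v\|\le1$, then $\beta_\gamma-\beta_\star+V_\gamma^{1/2}v\in\mathcal M$.
\end{lemma}
\begin{proof}
On the support of $\gamma$ the matrix $V_\gamma$ is the inverse of $X'X+\Gamma^{-1}$, and it vanishes elsewhere. So \eqref{eq:square} gives $F_y(\beta_\gamma+V_\gamma^{1/2}v)\le\min F_y+2n/L+1$. By subadditivity, $|F_y(\beta)-F_\epsilon(\beta-\beta_\star)|\le\pen(\beta_\star)\le3n/L$ for every $\beta$. The total loss is at most $8n/L+1\le9n/L$.
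\end{proof}

\subsection{Two bounds from principal minors}
Assume H\ref{H2} and $L\le n$. For $J\subset\{1,\dots,p\}$, let $X_J$ be the corresponding columns of $X$ and $\Sigma_J$ the principal submatrix of $\Sigma$. Let $\mathcal J$ be the family of non-empty $J$ with $|J|\le n+1$ and $\det\Sigma_J>0$. For $J\in\mathcal J$, the matrix $G_J=X_J\Sigma_J^{-1/2}$ has i.i.d.\ $\N(0,1)$ entries. We call such a matrix standard Gaussian.

Given $B\ge1$, let $\G$ be the set of $n\times p$ matrices whose rows lie in the range of $\Sigma$ and which satisfy, for every $J\in\mathcal J$ with $k=|J|$,
\begin{gather}
\Tr(G_J'G_J)\le Bnk,\label{eq:G1}\\
\det(G_J'G_J)\ge\Big(\frac nB\Big)^k\quad\text{and}\quad\lambda_{\min}(G_J'G_J)\ge\frac nBe^{-BkL/n}\qquad\text{if }k\le n/2.\label{eq:G2}
\end{gather}

\begin{lemma}\label{lem:good}
For a suitable absolute constant $B$, $\PP[X\in\G]\ge1-e^{-n}$.
\end{lemma}
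\begin{proof}
The number of sets of size $k$ is at most $(en/k)^ke^{kL}\le e^{n+kL}\le e^{2nk}$. For large $B$, \eqref{eq:G1} fails for a given $J$ with probability at most $e^{-4nk}$.

Let $k\le n/2$. The determinant in \eqref{eq:G2} is a product of $k$ independent chi-square variables, each with at least $n/2$ degrees of freedom. The moment of order $-n/8$ of each is at most $(C/n)^{n/8}$. By Markov's inequality, the determinant bound fails with probability at most $(C/B)^{nk/8}\le e^{-4nk}$.

Finally, \citet[Proposition 10.4]{halko11} state that for $t\ge1$ and $n-k\ge4$,
\[\PP\Big[\lambda_{\min}(G_J'G_J)^{-1/2}\ge\frac{e\sqrt n}{n-k+1}\,t\Big]\le t^{-(n-k+1)}.\]
With $t=e^{6+2kL/n}$, the eigenvalue bound fails with probability at most $e^{-3n-kL}$ for large $B$. A union bound finishes the proof.
\end{proof}

We fix this $B$. The next lemma has two parts. Shrinking $\gamma$ saves a multiple of $d(\gamma)$ in the log-determinant, even if the design is replaced by any other member of $\G$. And a large prediction error forces $d(\gamma)$ to be large.

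\begin{lemma}\label{lem:det}
There are absolute constants $\kappa,M_0\ge1$ such that for all $X,\bar X\in\G$, all $\gamma$ with $D_X(\gamma)\le6n$, and all $h\in\rset^p$,
\begin{align}
D_{\bar X}(\gamma/\kappa)&\le D_X(\gamma)-d(\gamma)/2+1,\label{eq:shrink}\\
\|h\|_\Sigma^2&\le\frac{M_0}{n}\,e^{M_0Ld(\gamma)/n}\big(\|Xh\|^2+|h|_\gamma^2\big).\label{eq:re}
\end{align}
Here $d(\gamma)$ is computed with the design $X$.
\end{lemma}
\begin{proof}
Write $\gamma^J=\prod_{j\in J}\gamma_j$. For any $p\times p$ matrix $S$,
\begin{equation}\label{eq:minor}
\det(\Id_p+\Gamma S)=\sum_J\gamma^J\det S_J,
\end{equation}
where the empty set contributes $1$. For $S=X'X$, the only other non-zero terms have $J\in\mathcal J$, and then $\det S_J=\det\Sigma_J\det(G_J'G_J)$.

Let $E_k=n^k\sum_{|J|=k}\gamma^J\det\Sigma_J$. This is the $k$-th elementary symmetric function of the eigenvalues of $n\Gamma^{1/2}\Sigma\Gamma^{1/2}$. Put $m=\lfloor n/2\rfloor$. By \eqref{eq:G2} and \eqref{eq:minor}, $E_mB^{-m}\le e^{6n}\le e^{18m}$. Newton's inequalities imply that $E_k^{1/k}$ is non-increasing in $k$. With $\kappa=2e^{18}B^2$ we obtain
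\begin{equation}\label{eq:tail}
\sum_{k>m}E_k(B/\kappa)^k\le\sum_{k>m}2^{-k}\le1 .
\end{equation}

By \eqref{eq:G1} and the arithmetic--geometric mean inequality, $\det(G_J'G_J)\le(Bn)^{|J|}$ for every design in $\G$. Using this for $\bar X$, and \eqref{eq:G2} for $X$,
\[e^{D_{\bar X}(\gamma/\kappa)}\le\sum_{k\ge0}E_k(B/\kappa)^k\le1+\sum_{k\le m}E_k(2B)^{-k}\le2e^{D_X(\gamma/2)}.\]
Since $\log(1+\lambda)-\log(1+\lambda/2)\ge\lambda/(2+2\lambda)$ for $\lambda\ge0$, this proves \eqref{eq:shrink}.

For \eqref{eq:re}, put $\bar\gamma=\gamma/\kappa$ and $z=\Sigma^{1/2}u$ with $\|u\|=1$. Apply \eqref{eq:minor} to $\bar\gamma$ and $S=X'X+tzz'$ with $t\ge0$. This $S$ is the Gram matrix of a matrix with $n+1$ rows, all in the range of $\Sigma$. So again only the empty set and the sets in $\mathcal J$ contribute. Differentiating at $t=0$ gives
\[e^{D(\bar\gamma)}z'V_{\bar\gamma}z=\sum_{J\in\mathcal J}\bar\gamma^J\det\Sigma_J\;\zeta_J'\,\mathrm{adj}(G_J'G_J)\,\zeta_J,\qquad\zeta_J=\Sigma_J^{-1/2}z_J .\]
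We have $\|\zeta_J\|\le1$, because $\|\zeta_J\|$ is the norm of the projection of $u$ on the span of the columns of $\Sigma^{1/2}$ indexed by $J$.

With $k=|J|$, the norm of the adjugate is the product of the $k-1$ largest eigenvalues of $G_J'G_J$. For $k\le m$, \eqref{eq:G2} bounds it by $(B/n)\tau^k\det(G_J'G_J)$, where $\tau=e^{BL/n}$. For $k>m$, \eqref{eq:G1} bounds it by $(Bnk/(k-1))^{k-1}\le e(Bn)^{k-1}$. From \eqref{eq:minor} and \eqref{eq:tail},
\[z'V_{\bar\gamma}z\le\frac Bn e^{D(\tau\bar\gamma)-D(\bar\gamma)}+\frac en\le\frac Bne^{(\tau-1)d(\bar\gamma)}+\frac en\le\frac Cne^{CLd(\gamma)/n}.\]
The second step is concavity of $\tau\mapsto D(\tau\bar\gamma)$. The third uses $L\le n$ and $d(\bar\gamma)\le d(\gamma)$. By the Cauchy--Schwarz inequality, $(z'h)^2\le(z'V_{\bar\gamma}z)(\|Xh\|^2+\kappa|h|_\gamma^2)$ whenever $|h|_\gamma<\infty$. Maximizing over $u$ gives \eqref{eq:re}.
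\end{proof}

\subsection{Near-null vectors give good fits}
We use two classical facts. The first is Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ or more, in a given direction, with probability at most $e^{-x^2/(2\lambda^2)}$.

The second is the min--max inequality of \cite{gordon88}; see also \cite{thramp15}. Let $u$ and $v$ range over compact sets of unit vectors, and let $\psi$ be continuous. If the matrix $\bar H$ and the vectors $\xi,g$ are independent and standard Gaussian, then
\begin{equation}\label{eq:gordon}
\PE\min_u\max_v\{\psi(u,v)+v'\xi+g'u\}\le\PE\min_u\max_v\{\psi(u,v)+v'\bar Hu\}.
\end{equation}
No convexity is needed.

\begin{lemma}\label{lem:geom}
Let $T$ be any non-empty set of unit vectors in $\rset^p$, and let $G$ be an $n\times p$ standard Gaussian matrix. Let $\nu\in\rset^n$ be a fixed unit vector and $P=\Id_n-\nu\nu'$. Suppose that $0<a\le1/100$, $na^4\ge\log(2\pi/a)$, and
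\[\rho:=n^{-1/2}\,\PE\inf_{u\in T}\|PGu\|\le a/20 .\]
Then, with probability at least $1-e^{-na^4}$, some $u\in T$ satisfies
\[|\nu'Gu|\ge\frac{a\sqrt n}4\qquad\text{and}\qquad\|PGu\|\le\Big(\frac{8\rho}a+40a\Big)|\nu'Gu| .\]
\end{lemma}
\begin{proof}
All minima below are over the closure of $T$. Let $H,\bar H\in\rset^{(n-1)\times p}$, $\xi\in\rset^{n-1}$ and $g\in\rset^p$ be independent and standard Gaussian, and put
\[\Phi=\min_u\{\|Hu+a\xi\|+ag'u\}.\]
Apply \eqref{eq:gordon} conditionally on $H$, with $\psi(u,v)=v'Hu/a$ and $v$ ranging over the unit sphere of $\rset^{n-1}$. This gives
\[\PE\Phi\le\PE\min_u\|(H+a\bar H)u\|=\sqrt{1+a^2}\,\rho\sqrt n\le2\rho\sqrt n .\]
Let $\rho_1=2\rho+3a^2$, so that $\rho_1\le0.13a$. The function $\Phi$ is $2$-Lipschitz in $(H,\xi,g)$. Hence the event
\[\mathcal E=\{\Phi\le\rho_1\sqrt n,\ \|\xi\|\ge0.9\sqrt n\}\]
has probability at least $1/2$.

Express $H$ in an orthonormal basis of $\rset^{n-1}$ that depends only on $\xi$ and has first vector $\xi/\|\xi\|$. Let $b'$ be the first row and $H_0$ the other $n-2$ rows. Then $H_0,b,g$ are independent and standard Gaussian. On $\mathcal E$, let $u$ attain $\Phi$, and put $R=((b'u)^2+(g'u)^2)^{1/2}$. Then
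\[\Big(\|H_0u\|^2+(b'u+a\|\xi\|)^2\Big)^{1/2}\le\rho_1\sqrt n+aR .\]
This implies $\|H_0u\|\le\rho_1\sqrt n+aR$. It also implies $a\|\xi\|-R\le\rho_1\sqrt n+aR$, and so $R\ge\frac34a\sqrt n$.

Now rotate the pair $(b,g)$ by an independent uniform angle to get $(\tilde b,\tilde g)$. The $n\times p$ matrix with rows $\tilde b'$, $\tilde g'$ and $H_0$ is standard Gaussian. By rotation invariance we may take it to be $G$, with $\nu$ the first coordinate vector. Given $(H,\xi,g)$ in $\mathcal E$, the vector $(\tilde b'u,\tilde g'u)$ is uniform on the circle of radius $R$. With probability $a/\pi$ it lies within angle $a$ of $(R,0)$, and in that case
\[|\nu'Gu|\ge R\cos a\ge\frac{a\sqrt n}2,\qquad\|PGu\|\le\rho_1\sqrt n+2aR\le\rho_1\sqrt n+3a|\nu'Gu| .\]
So the $2$-Lipschitz function
\[f(G)=\min_u\max\Big\{\frac{a\sqrt n}2-|\nu'Gu|,\ \|PGu\|-3a|\nu'Gu|-\rho_1\sqrt n\Big\}\]
satisfies $\PP[f\le0]\ge a/(2\pi)\ge e^{-na^4}$. Concentration gives $\PE f\le2\sqrt2a^2\sqrt n$, and then $f<6a^2\sqrt n$ with probability at least $1-e^{-na^4}$. This inequality is strict, so it is witnessed by some $u$ in $T$ itself. For that $u$ we have $|\nu'Gu|\ge a\sqrt n/4$ and
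\[\|PGu\|\le(2\rho+9a^2)\sqrt n+3a|\nu'Gu|\le(8\rho/a+40a)|\nu'Gu|.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}
\begin{proof}
Condition on $\epsilon$, with $\|\epsilon\|^2\le2n$. We show that with probability at least $1-Ce^{-cn/L^2}$,
\begin{equation}\label{eq:goal}
\|h\|_\Sigma^2\le C\Lambda\qquad\text{for all }h\in\mathcal M .
\end{equation}
The theorem then follows from \eqref{eq:basic} and Lemma \ref{lem:reduce}: take $v=0$ for the mean, and use the triangle inequality for the covariance. The idea is to replace a fit of large norm by one of smaller norm, which has almost as small a residual and a much smaller penalty.

\emph{Step 1: the event.} Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Write $\epsilon=\|\epsilon\|\nu$ with $\|\nu\|=1$, and let $P=\Id_n-\nu\nu'$. Fix an absolute constant $a_0\in(0,1/100]$ with $25600M_0a_0^2\le1/2$, and put
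\[a=a_0/\sqrt\Lambda,\qquad\mu=6/a .\]
Then $na^4\ge a_0^4n/L^2\ge a_0^4n^{1/3}\ge\log(2\pi/a)$. For $i=1,\dots,6n+1$ define the non-random sets
\[U_i=\{h:\ \|h\|_\Sigma=\mu,\ \pen_{\bar X}(h)\le i\ \text{ for all }\bar X\in\G\},\qquad T_i=\mu^{-1}\Sigma^{1/2}U_i .\]
When $T_i$ is non-empty, let $\rho_i=n^{-1/2}\PE\inf_{u\in T_i}\|PGu\|$. Consider the event on which $X\in\G$ and, for every non-empty $T_i$,
\begin{itemize}
\item[(a)] $\inf_{u\in T_i}\|PGu\|\ge(\rho_i-2a^2)\sqrt n$;
\item[(b)] if $\rho_i\le a/20$, the conclusion of Lemma \ref{lem:geom} holds for $T_i$.
\end{itemize}
By Lemma \ref{lem:good}, concentration and Lemma \ref{lem:geom}, its complement has probability at most $e^{-n}+2(6n+1)e^{-na^4}\le Ce^{-cn/L^2}$. We work on this event.

\emph{Step 2: a large fit gives a near-null vector.} Fix an absolute constant $A\ge\max\{14,\sqrt\kappa\}$ with $A^2>22M_0e^{22M_0}$. Suppose that some $h\in\mathcal M$ has $\|h\|_\Sigma\ge A\mu$. Let $\gamma$ attain $\pen(h)$, and put $d=d(\gamma)$ and $r=\|\epsilon-Xh\|$. Since $F_\epsilon(h)\le\|\epsilon\|^2+9n/L\le6n$,
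\begin{equation}\label{eq:apriori}
r^2\le6n,\qquad D(\gamma)\le\pen(h)\le6n,\qquad\|Xh\|^2+|h|_\gamma^2\le22n .
\end{equation}
Let $i=\lceil\pen(h)-d/2+1\rceil$, which lies in $\{1,\dots,6n+1\}$. By \eqref{eq:shrink}, for every $\bar X\in\G$,
\[\pen_{\bar X}(h/\sqrt\kappa)\le|h|_\gamma^2+D_{\bar X}(\gamma/\kappa)\le i .\]
Since $\mu/\|h\|_\Sigma\le1/\sqrt\kappa$, the vector $\mu h/\|h\|_\Sigma$ belongs to $U_i$. Also $\|PXh\|\le r$, because $P\epsilon=0$. So (a) gives
\[\rho_i\le\frac{r}{A\mu\sqrt n}+2a^2\le\frac a{20}.\]

\emph{Step 3: a competing fit.} Let $u=\Sigma^{1/2}\bar h/\mu$, with $\bar h\in U_i$, be the vector given by (b). Put $\theta=\|\epsilon\|/(\nu'Gu)$ and $h_1=\theta\bar h/\mu$. Then $|\theta|\le4\sqrt2/a\le\mu$. As $X\in\G$,
\[\pen(h_1)\le\pen(\bar h)\le i\le\pen(h)-d/2+2 .\]
Moreover $\epsilon-Xh_1=-\theta PGu$, so
\[\|\epsilon-Xh_1\|\le\sqrt{2n}\Big(\frac{8\rho_i}a+40a\Big)\le\frac r2+80a\sqrt n .\]
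Therefore $F_\epsilon(h_1)\le F_\epsilon(h)+12800a^2n-d/2+2$. Since $h\in\mathcal M$, this forces
\[d\le25600\,a_0^2\,\frac{n\log L}{L}+\frac{22n}L .\]
Inserting this in \eqref{eq:re} and using \eqref{eq:apriori}, we get
\[\|h\|_\Sigma^2\le22M_0e^{22M_0}\sqrt L<A^2\Lambda\le A^2\mu^2,\]
a contradiction. Hence $\|h\|_\Sigma<A\mu$ on $\mathcal M$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}
\begin{proof}
We use a theorem of \cite{szarek91}. If $s_j$ is the $j$-th smallest singular value of an $N\times N$ standard Gaussian matrix and $1\le j\le N/2$, then
\begin{equation}\label{eq:szarek}
\PP\big[cj/\sqrt N\le s_j\le Cj/\sqrt N\big]\ge1-Ce^{-cj^2}.
\end{equation}

\emph{Step 1: the design.} Let $k=\lfloor\Lambda/3\rfloor$, which is large because $p/n$ is. Let $q=\lfloor n/k\rfloor$, so that $k\le n/L\le q\le n/2$. Split the coordinates of $\rset^n$ into $q$ blocks of sizes between $k$ and $2k$. In the unit sphere of each block choose a $(1/k)$-net with at most $(3k)^{2k}\le e^L$ points. There are at most $ne^L=p$ points in all. Let $W\in\rset^{n\times p}$ have these points as its columns, with repetitions if needed, and put $\Sigma=W'W$.

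We may write $X=GW$ with $G$ an $n\times n$ standard Gaussian matrix, and then $\|h\|_\Sigma=\|Wh\|$. By \eqref{eq:basic} and Lemma \ref{lem:reduce}, it suffices to show that $\|Wh\|^2\ge ck$ on $\mathcal M$, with probability at least $1-Ce^{-cq}$. We work on the event $X\in\G$. For $\theta\in\rset^n$, we write $\theta_b$ for its restriction to block $b$.

\emph{Step 2: the optimal value.} Let $s_1\le\dots\le s_n$ be the singular values of $G$ and $v_j$ its right singular vectors. The coordinates $z_j$ of $\epsilon$ in the left singular basis are i.i.d.\ $\N(0,1)$. With probability at least $1-Ce^{-cq}$ we have $s_n\le3\sqrt n$ and, for all $j\ge q$,
\[s_j\ge cj/\sqrt n\qquad\text{and}\qquad\sum_{i\le j}z_i^2\le2j .\]
For $j>n/2$ the first inequality follows from \eqref{eq:szarek} by monotonicity. Put $\theta=\sum_{j>q}(z_j/s_j)v_j$. Then $\|\epsilon-G\theta\|^2\le2q$, and summing over dyadic ranges of $j$ gives $\|\theta\|^2\le Cn/q\le Ck$.

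For each block with $\theta_b\ne0$, give the coefficient $\|\theta_b\|$ to a net point nearest to $\theta_b/\|\theta_b\|$. The resulting vector $h$ has $\|Wh-\theta\|\le\|\theta\|/k$, so $\|\epsilon-Xh\|^2\le Cq$. By \eqref{eq:penup} and Jensen's inequality, $\pen(h)\le q+q\log(1+9n\|\theta\|^2/q)$. Since $n/L\le q$, it follows that
\begin{equation}\label{eq:value}
F_\epsilon(h)\le q(2\log k+C)\qquad\text{for all }h\in\mathcal M .
\end{equation}

\emph{Step 3: a lower bound on the penalty.} Let $h$ be arbitrary and $\theta=Wh$. For $\gamma\in\Theta$, let $\gamma_{(b)}$ be the sum of the $\gamma_j$ over the columns of block $b$. Any set $J$ with at most one column from each block has $\Sigma_J=\Id$ and $|J|\le n/2$. So \eqref{eq:G2} and \eqref{eq:minor} give $D(\gamma)\ge\sum_b\log(1+n\gamma_{(b)}/B)$. The Cauchy--Schwarz inequality gives $|h|_\gamma^2\ge\sum_b\|\theta_b\|^2/\gamma_{(b)}$. Since $\alpha/t+\log(1+t)\ge\log(1+\alpha)$ for $\alpha,t\ge0$,
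\begin{equation}\label{eq:penlow}
\pen(h)\ge\sum_b\log\big(1+n\|\theta_b\|^2/B\big).
\end{equation}

\emph{Step 4: a good fit uses almost every block.} Fix a set $\mathcal B$ of blocks with $N$ coordinates in total, and an integer $1\le j\le N/2$. Project on the orthogonal complement of the columns of $G$ outside $\mathcal B$. In this $N$-dimensional space, $\epsilon$ and the columns in $\mathcal B$ become an independent standard Gaussian vector and $N\times N$ matrix. Project further on the left singular vectors for the $j$ smallest singular values of that matrix.

With probability at least $1-Ce^{-cj}$, the image of $\epsilon$ has norm at least $\sqrt{j/2}$ and, by \eqref{eq:szarek}, the image of $G\theta$ has norm at most $Cj\|\theta_{\mathcal B}\|/\sqrt N$ for every $\theta$. In that case
\begin{equation}\label{eq:blocks}
\|\epsilon-G\theta\|^2\le j/8\quad\Longrightarrow\quad\|\theta_{\mathcal B}\|^2\ge cN/j .
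\end{equation}
Take a union bound over the $2^q$ sets $\mathcal B$. For a large absolute constant $A\ge1$, with probability at least $1-Ce^{-cq}$, \eqref{eq:blocks} holds for all $\mathcal B$ and all $j$ with $Aq\le j\le N/2$.

\emph{Step 5: conclusion.} Let $h\in\mathcal M$, $\theta=Wh$ and $r=\|\epsilon-G\theta\|$. Put $j=\lceil\max\{8r^2,Aq\}\rceil$ and $x=j/q$. Then $r^2\ge q(x/8-C)$, and \eqref{eq:value} gives $1\le x\le C\log k$. Let $\mathcal B$ consist of the $\lceil2j/k\rceil$ blocks with the smallest $\|\theta_b\|$. We have $|\mathcal B|\le3xq/k\le q/2$ and $N\ge k|\mathcal B|\ge2j$. By \eqref{eq:blocks}, the average of $\|\theta_b\|^2$ over $\mathcal B$ is at least $ck/j$. Hence
\begin{equation}\label{eq:each}
\|\theta_b\|^2\ge\frac{ck}{xq}\qquad\text{for all }b\notin\mathcal B .
\end{equation}
By \eqref{eq:penlow} and $n/q\ge k$,
\[\frac{F_\epsilon(h)}q\ge\frac x8-C+\Big(1-\frac{3x}k\Big)\log\frac{ck^2}x\ge2\log k+\frac x8-\log x-C .\]
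Comparison with \eqref{eq:value} shows that $x\le C$. Summing \eqref{eq:each} over at least $q/2$ blocks gives $\|\theta\|^2\ge ck$.
\end{proof}

\subsection{Proof of Corollary \ref{coro}}\label{proof:coro}
\begin{proof}
Work on the event of Theorem \ref{thm:upper}, intersected with \eqref{eq:basic} and $\{X\in\G\}$. Taking $|J|=1$ in \eqref{eq:G1}--\eqref{eq:G2} shows that the threshold $t_j=z_\star/\|x_j\|^2$ is within a factor $B$ of $z_\star/(n\Sigma_{jj})$. For every $h$ we have $h_j^2\le(\Sigma^{-1})_{jj}\|h\|_\Sigma^2$, and likewise $(V_\gamma)_{jj}\le(\Sigma^{-1})_{jj}\|\Sigma^{1/2}V_\gamma\Sigma^{1/2}\|$. If $M_2\ge BM_1$, Theorem \ref{thm:upper} therefore gives
\[(\hat\beta_j-\beta_{\star,j})^2+(V_{\hat\gamma})_{jj}\le M_1\Lambda v_\Sigma/\Sigma_{jj}\le t_j .\]
By \eqref{eq:stat}, $\hat\gamma_j\le t_j$ for $j\notin\I$. For $j\in\I$ and $M_2>4B$ we have $\beta_{\star,j}^2>4t_j$, and so $\hat\gamma_j\ge\hat\beta_j^2>\beta_{\star,j}^2/4>t_j$. Thus $\tilde\gamma$ has support $\I$.

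Restrict all vectors and matrices to $\I$. Then $V=V_{\tilde\gamma}=(X_\I'X_\I+\tilde\Gamma^{-1})^{-1}$ and
\[\tilde\beta-\beta_\star=V(X_\I'\epsilon-\tilde\Gamma^{-1}\beta_\star).\]
Let $\Pi$ be the projection on the range of $X_\I$. We have $\|X_\I VX_\I'\epsilon\|\le\|\Pi\epsilon\|$. From $VX_\I'X_\I V\preceq V\preceq\tilde\Gamma$ we get $\|X_\I V\tilde\Gamma^{-1}\beta_\star\|^2\le|\beta_\star|^2_{\tilde\gamma}\le4s$. As $s\le n/L$, the eigenvalue bound in \eqref{eq:G2} yields
\[\|\tilde\beta-\beta_\star\|_\Sigma^2\le C(\|\Pi\epsilon\|^2+s)/n .\]
Given $X$, $\|\Pi\epsilon\|^2$ is chi-square with $s$ degrees of freedom, so it is at most $2s+3t$ with probability at least $1-e^{-t}$. This proves the error bound. Since also $\|\Pi\epsilon\|^2\le2n$, for $j\in\I$ and large $M_2$ we have $(\tilde\beta_j-\beta_{\star,j})^2\le Cv_\Sigma/\Sigma_{jj}<\beta_{\star,j}^2$. So the signs agree.
\end{proof}

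\subsection{Proof of Theorem \ref{thm:fail}}\label{proof:fail}
\begin{proof}
We first build a small design for which shifted noise has a higher maximal likelihood, on average, than centered noise. We then add a regressor that supplies this shift to many copies of that design at once.

\emph{Step 1: the small design.} Let $k$ be a large integer, and let $w_1,\dots,w_N$ be a $k^{-1/2}$-net of the unit sphere of $\rset^k$. Let $Q$ be the $(1+k)\times N$ matrix with columns $(1,w_j')'$. For $\delta\in[0,1]$, let $Q_\delta$ be $Q$ stacked above $\delta\Id_N$. Let $\Psi(y)$ and $\Psi_\delta(y)$ be the values of $\min F_y$ for the designs $Q$ and $Q_\delta$. Both lie in $[0,\|y\|^2]$. An optimal $\gamma$ has $\log(1+2\gamma_j)\le\|y\|^2$ for all $j$, so $\Psi_\delta(y)$ is jointly continuous in $(\delta,y)$.

Let $\mathsf e$ be the first coordinate vector. For a standard Gaussian $z=(z_0,z_1,z_2)\in\rset\times\rset^k\times\rset^N$, put
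\[\xi_\delta(z)=\min_{|t|\le1}\Psi_\delta(z-t\mathsf e)-\Psi_\delta(z-\sqrt k\,\mathsf e).\]
At $\delta=0$ the contribution $\|z_2\|^2$ cancels, and we are left with two values of $\Psi$.

For the second value, put the coefficient $-\sqrt k$ on a column whose $w_j$ is nearest to $-z_1/\|z_1\|$. The squared residual is at most $z_0^2+2(\|z_1\|-\sqrt k)^2+2$, whose mean is at most $7$. With \eqref{eq:penup},
\[\PE\,\Psi(z_0-\sqrt k,z_1)\le8+\log(1+2k).\]

For the first value, let $y=(z_0-t,z_1)$ with $|t|\le1$, and let $u=(0,z_1/\|z_1\|)$. For any $\gamma$, the matrix $S=\Id+Q\Gamma Q'$ satisfies $u'Su\le\mathsf e'S\mathsf e$. So $\alpha=u'S\mathsf e/\mathsf e'S\mathsf e$ has $|\alpha|\le1$, and $v=(u-\alpha\mathsf e)'S(u-\alpha\mathsf e)$ has $v\le\mathsf e'S\mathsf e$. Since $S\succeq\Id$, its determinant is at least that of its compression to the span of $\mathsf e$ and $u$. Thus $\det S\ge(\mathsf e'S\mathsf e)\,v\ge v^2$. Also $y'S^{-1}y\ge(y'(u-\alpha\mathsf e))^2/v$.

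For large $k$, the event $\|z_1\|-|z_0|-1\ge\sqrt k/2$ has probability at least $0.9$. On this event, for all $|t|\le1$,
\[\Psi(y)\ge\min_{v>0}\Big\{2\log v+\frac k{4v}\Big\}\ge2\log\frac k8 .\]
Therefore $\PE\xi_0\ge1.8\log(k/8)-8-\log(1+2k)$. Fix $k$ so that this is at least $5$, which also fixes $N$. By dominated convergence, we can fix $\delta>0$ with $\PE\xi_\delta\ge4$ and $2\delta^2k\le1$.

\emph{Step 2: the full design.} Place $m$ copies of $Q_\delta$ along a block diagonal. Add one column, called the hub, equal to $m^{-1/2}\mathsf e$ in the rows of each copy. Add one row, in which the hub has entry $\delta$ and all other columns vanish. Call the result a group, and let $X_0$ be block diagonal with $q$ groups. It has $p$ columns, with squared norms in $[1,3]$, and
\[\delta^2\Id_p\preceq X_0'X_0\preceq(2N+2)\Id_p .\]
So the correlation matrix $\Sigma$ of $X_0'X_0$ has bounded condition number.

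Let $z$ be a standard Gaussian response for $X_0$. The function $F^0(h)=\|z-X_0h\|^2+\pen_{X_0}(h)$ is a sum of $q$ independent terms, one for each group. Consider one group. Let $z^{(1)},\dots,z^{(m)}$ be the responses in its $m$ copies, and $\zeta$ the response in its extra row. Write its hub coefficient as $t\sqrt m$.

If $|t|\le1$, dropping the extra row and the hub's part of the penalty shows that the group's term is at least $\sum_l\min_{|t|\le1}\Psi_\delta(z^{(l)}-t\mathsf e)$. On the other hand, take $t=\sqrt k$. By subadditivity and \eqref{eq:penup}, the minimum of the group's term is at most
\[\sum_l\Psi_\delta(z^{(l)}-\sqrt k\,\mathsf e)+(\zeta-\delta\sqrt{km})^2+1+\log(1+2km).\]
So whenever $|t|\le1$, the term exceeds its minimum by at least
\[\sum_{l=1}^m\xi_\delta(z^{(l)})-2\zeta^2-m-1-\log(1+2km).\]
Call the group good if this quantity is at least $m$. Since $|\xi_\delta(z)|\le C(1+\|z\|^2)$, Bernstein's inequality shows that a group is good with probability at least $1-e^{-cm}$ for $m\ge m_0$. For large $m_0$, the probability that $q/4$ or more groups are not good is at most $2^qe^{-cmq/4}\le e^{-cp}$. Outside that event,
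\begin{equation}\label{eq:hubs}
F^0(h)<\min F^0+mq/4\quad\Longrightarrow\quad h_j^2>m\ \text{ for more than $q/2$ hubs $j$}.
\end{equation}

\emph{Step 3: passing to $X$.} Rescaling the columns of $X$ changes neither $\hat\gamma_j\|x_j\|^2$ nor $X\tilde\beta$. So we may assume that $(1-\eta)X_0'X_0\preceq X'X\preceq(1+\eta)X_0'X_0$, with $\eta\le1/2$. Put $R=(X_0'X_0)^{1/2}$. By polar decomposition, $X_0=U_0R$ and $X=UER$, where $U_0$ and $U$ have orthonormal columns and $\|E-\Id_p\|\le\eta$. Couple $z$ and $\epsilon$ so that $U_0'z=U'\epsilon=:w$. Then
\begin{align*}
F^0(h)-\|z\|^2&=\|Rh\|^2-2w'Rh+\pen_{X_0}(h),\\
F_\epsilon(h)-\|\epsilon\|^2&=\|ERh\|^2-2w'ERh+\pen_X(h).
\end{align*}
The two penalties differ by at most $-p\log(1-\eta)\le2\eta p$. Both functions vanish at $h=0$, so their minimizers satisfy $\|Rh\|\le4\|w\|$. With probability at least $1-e^{-cp}$ we have $\|w\|^2\le2p$, and then the two functions differ by at most $C\eta p$ on this set.

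Since $\hat\beta$ minimizes $F_\epsilon$ and $p\le(N+1)mq$, a small enough $\eta$ gives $F^0(\hat\beta)<\min F^0+mq/4$. Part (1) follows from \eqref{eq:hubs}, because $\hat\gamma_j\ge\hat\beta_j^2$ by \eqref{eq:stat} and $\|x_j\|^2\ge1/2$.

For part (2), let $J$ be the support of $\tilde\gamma$ and $\Pi_J$ the projection on the range of $X_J$. For $j\in J$ we have $\tilde\gamma_j\|x_j\|^2>1$. As $X$ is well conditioned, the non-zero eigenvalues of $K_{\tilde\gamma}$ are at least $c$. Hence
\[\|X\tilde\beta\|=\|K_{\tilde\gamma}(\Id_n+K_{\tilde\gamma})^{-1}\epsilon\|\ge c\|\Pi_J\epsilon\|\ge c\|\Pi_{J_0}\epsilon\|,\]
where $J_0$ is the set of hubs in $J$. By the above, $|J_0|>q/2$. For a fixed set $J_0$ of that size and small $t>0$, the chi-square lower tail gives $\PP[\|\Pi_{J_0}\epsilon\|^2\le tq]\le(Ct)^{q/4}$. Choose $t$ small and take a union bound over the $2^q$ sets of hubs. Then $\|X\tilde\beta\|^2\ge cq$ with probability at least $1-Ce^{-cq}$. Returning to the original scaling and using \eqref{eq:gram} proves part (2).
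\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}\label{proof:cert}
\begin{proof}
Suppose that \eqref{eq:basic} holds and $X\in\G$. Then $-2\ell(\hat\gamma)\le F_y(\beta_\star)\le3n$. Let $\gamma$ satisfy $-2\ell(\gamma)\le3n$, and put $h=\beta_\gamma-\beta_\star$. By \eqref{eq:square} and subadditivity, $F_\epsilon(h)\le4n$. So $\|Xh\|^2\le12n$, and some $\bar\gamma$ has $|h|^2_{\bar\gamma}+D(\bar\gamma)\le4n$.

For $t>1$ and $\lambda\ge0$, concavity of the logarithm gives
\[\frac{\lambda}{t+\lambda}\le\min\Big\{1,\frac\lambda t\Big\}\le\frac{\log(1+\lambda)}{\log t}.\]
Hence $d(\bar\gamma/t)\le4n/\log t$. Applying \eqref{eq:re} with $\bar\gamma/t$ yields $\|h\|^2_\Sigma\le Ct\,e^{CL/\log t}$. Take $t=e^{\sqrt L}$.
\end{proof}

\end{document}
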